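\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qt}{\tilde Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\look}{\textsc{LookaheadTrack}}

\title{The Price of an Obstacle in Tracking with Imprecise Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tracker follows an equally fast target in the plane, using a sensor whose error is at most $1/\lambda$ times the shortest path distance between them. Klein and Suri showed that the target can pull away at rate $\Theta(\lambda^{-2})$ in the empty plane, and at rate $\Theta(\lambda^{-1})$ given an unlimited supply of obstacles. We ask what it can do with $h$ obstacles. For $h\ge1$ polygonal obstacles, initial distance $D_0$ and a deterministic tracker, we prove that the worst-case increase in distance within time $T$ is
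\[
\Theta\Big(\min\Big\{T,\frac{D_0}{\lambda}\Big\}+\frac{\min\{h,\lambda\}}{\lambda^2}\,T\Big).
\]
One strategy, which need not know $\lambda$, achieves the upper bound in every environment. The lower bound environment depends on $h,\lambda,D_0,T$ and consists of disjoint axis-parallel squares. For $\lambda\ge1000$, the extra speed needed in the worst case to stay within distance $2D_0$ forever is $\Theta(\min\{h,\lambda\}/\lambda^2)$.
\end{abstract}

\section{Introduction}

The number of obstacles is a standard measure of difficulty in geometric pursuit-evasion. It enters the bounds on the number of searchers needed to find a hidden evader~\cite{GLLLM}, whereas three pursuers can catch an evader of known position however many obstacles there are~\cite{BKIS}. We study its role when the position is known only approximately.

Worst-case tracking with a noisy sensor has mostly been analyzed in open space. Rote~\cite{Rote} showed that under bounded absolute error the distance grows as $\Theta(t^{1/3})$. Vander Hook and Isler~\cite{VI} studied adversarial errors in bearing. The work closest to ours is that of Klein and Suri~\cite{KS}, in which the error is at most a $1/\lambda$ fraction of the current distance. They proved that the distance grows at rate $\Theta(\lambda^{-2})$ without obstacles. Among obstacles, with error measured along shortest paths, they obtained $\Theta(\lambda^{-1})$. Their lower bound uses a binary tree of gadgets built from zigzag channels, and the number of obstacles is exponential in the number of phases played.

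\paragraph{Motivation and the Problem Statement.}
These two rates differ by a factor of $\lambda$, and it is natural to ask how many obstacles it takes to pass from one to the other. We know of no earlier upper bound better than $O(1/\lambda)$, even for one obstacle.

An \emph{environment} $F$ is the plane, or a simple polygon, with the interiors of at most $h$ disjoint simple polygons removed. These are the obstacles; the outer boundary is not counted. Let $d$ be the shortest path metric of $F$. The tracker $P(t)$ and the target $Q(t)$ move in $F$ with speed at most one. We write $D(t)=d(P(t),Q(t))$ and $D_0=D(0)>0$. The tracker receives reports $\Qt(t)\in F$ with the \emph{path proportionate error} of~\cite{KS}:
\[
d(Q(t),\Qt(t))\le D(t)/\lambda,\qquad \lambda\ge1 .
\]
The tracker is deterministic. It knows $F$, its own position and the reports so far. An adversary chooses the starting positions, the target's motion and the reports. The \emph{loss} by time $T$ is $\max_{t\le T}D(t)-D_0$. Throughout,
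\[
N=\min\{h+1,\lambda\},\qquad \rho=N/\lambda^2,
\]
and all implied constants are absolute.

\paragraph{Our Results.}
For all $h\ge1$, $\lambda\ge1$, $D_0$ and $T$, the optimal loss in the worst environment is
\[
\Theta\big(\min\{T,D_0/\lambda\}+\rho T\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus the first obstacle causes a one-time loss of order $D_0/\lambda$. Apart from that, an obstacle costs about as much as the empty plane does, until the rate saturates at $h\approx\lambda$. Any fixed number of obstacles, of any shape, preserves the inverse quadratic rate. On the other hand, $O(\lambda)$ squares placed with $D_0$ and $T$ in mind force the rate $\Omega(1/\lambda)$.

For $\lambda\ge1000$, speed $1+\Theta(\rho)$ is necessary and sufficient to keep $D(t)\le2D_0$ forever in all environments with at most $h$ obstacles (Theorem~\ref{thm:speed}). The dependence on topology is special to the plane: in three dimensions a loss of $\Omega(T/\lambda)$ occurs in a free space homeomorphic to a ball.

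The idea of the upper bound is that a tracker who is behind has already seen a noisy copy of the road ahead. It plans a route along this copy and commits to the first half. Partial commitment is a known device in online optimization with predictions~\cite{CCLGW}. Our task is to bound its cost in a non-convex space in terms of the number of holes.

\paragraph{Organization.}
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:speed} treats a faster tracker, Section~\ref{sec:dim} treats three dimensions, and Section~\ref{sec:end} concludes.

\section{Tracker's Strategy and the Upper Bound}\label{sec:upper}

The strategy used among obstacles in~\cite{KS} repeatedly walks all the way to the latest report. It loses at rate $\Omega(1/\lambda)$ even in the empty plane. Indeed, a target at distance $D$ can report a point $D/\lambda$ farther away and run in the opposite direction, ending the phase at distance $(1+2/\lambda)D$. We therefore need a different strategy.

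A \emph{$w$-witness} at time $\tau$ is a path $g:[0,\tau]\to F$ of speed at most one with $d(g(t),\Qt(t))\le w$ for all $t\le\tau$. Given $w>0$ and consecutively indexed points $z_j\in F$, a \emph{chain} is a sequence of points $a_j\in F$ with $d(a_j,z_j)\le w$. Its cost is
\[
\cost(a)=\sum_j\frac{w^2+d(a_j,a_{j+1})^2}{2w}\ \ge\ \sum_j d(a_j,a_{j+1}).
\]
A step of length at most $w$ costs at most $w$, and a step of length at most $3w$ costs at most $5w$.

The tracker maintains a \emph{horizon} $H$ and a \emph{clock} $s$, the time of the report it has reached. Its \emph{lag} at time $t$ is $t-s$. All moves follow shortest paths at unit speed.

\paragraph{\look.}
Set $s=0$ and $H=H_0=d(P(0),\Qt(0))/2$, and move to $\Qt(0)$. Then repeat the following phase, whose starting time we call $\tau$.
\begin{enumerate}
\item While $\tau-s\ge4H$, double $H$. Let $w$ be the least element of $\{0\}\cup\{2^iH_0:i\in\mathbb Z\}$ for which there is a $w$-witness at time $\tau$.
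\item (\emph{Shortcut.}) If $d(\Qt(s),\Qt(s+2H))\le2H-13w$, move to $\Qt(s+2H)$ and add $2H$ to $s$.
\item (\emph{Planned move.}) Otherwise put $n=H/w$ and $z_j=\Qt(s+jw)$ for $0\le j\le2n$. Find a cheapest chain $a_0,\dots,a_{2n}$ with $a_0=P(\tau)$. Visit $a_1,\dots,a_n$ and add $H$ to $s$.
\item If the lag is below $2H$, wait until it equals $2H$.
\end{enumerate}

After Step~1 the lag lies in $[2H,4H)$, so only past reports are used. Neither $H$ nor $w$ ever decreases, and every phase starts within distance $w$ of $\Qt(s)$. If witnesses exist for all $w>0$, then the reports themselves have speed at most one, so $w=0$ and Step~2 applies. If $0<w\le H$, then $n$ is an integer. If $H_0=0$ or $w>H$ the tracker simply stops; we will see that this never happens for $\lambda\ge1000$.

\subsection{Exchanging Two Chains}

The tracker's plan and a witness run side by side. We show that they can trade places cheaply along any long stretch with no obstacle between them. The first lemma will provide such a stretch.

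\begin{lemma}\label{lem:pack}
Suppose $F$ contains $k$ non-contractible closed polygonal curves, each of length at most $2r$, at pairwise $d$-distance greater than $r$. Then $k\le h$.
\end{lemma}

\begin{proof}
The image of each curve is a finite graph containing a non-contractible simple cycle, so we may assume the curves are simple. Each then surrounds an obstacle. Assign every surrounded obstacle to the innermost curve around it. It suffices to show that each curve $\Gamma$ receives an obstacle.

This is clear if no other curve lies inside $\Gamma$. Otherwise take a shortest Euclidean segment from $\Gamma$ to the union of the curves inside it. Its relative interior lies inside $\Gamma$ and outside all those curves. Its length is at most the diameter of $\Gamma$, hence at most $r$. By hypothesis it is not contained in $F$. So it meets the interior of an obstacle, and that obstacle is assigned to $\Gamma$.
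\end{proof}

The space $F$ is complete and locally CAT(0), so its universal cover is CAT(0)~\cite[Theorem II.4.1]{BH}. We use two facts about CAT(0) spaces. First, balls are convex. Second, every geodesic quadrilateral has a planar comparison quadrilateral with the same side lengths, in which distances between points on the sides are no smaller than the original ones. This is Reshetnyak's theorem; see~\cite[Section 2.1]{KoS}. The pair of complementary interpolations used below is a device from Korevaar and Schoen's work on harmonic maps~\cite{KoS}.

\begin{lemma}\label{lem:cross}
Let $a_0,\dots,a_n$ and $g_0,\dots,g_n$ be chains for the same points $z_j$. Suppose that $d(g_j,g_{j+1})\le w$ for all $j$, and $d(g_j,g_k)>(k-j-15)w$ for all $j<k$. Then there are chains $x$ from $a_0$ to $g_n$ and $y$ from $g_0$ to $a_n$ with
\[
\cost(x)+\cost(y)\le\cost(a)+nw+\sigma,\qquad
\sigma=\min\Big\{9w,\ \frac{540(h+1)w}{n}\Big\}.
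\]
\end{lemma}

\begin{proof}
The chains $(a_0,g_1,\dots,g_n)$ and $(g_0,a_1,\dots,a_n)$ have first steps of length at most $3w$. They give the bound with $9w$, so we may assume $n\ge60(h+1)$.

Let \emph{cell} $j$ be the closed curve
\[
a_j\to a_{j+1}\to z_{j+1}\to g_{j+1}\to g_j\to z_j\to a_j,
\]
made of shortest paths, with adjacent cells using the same path $a_j\to z_j\to g_j$. Since $d(a_j,g_j)\le2w$ for all $j$, we have $d(a_j,a_{j+1})\le5w$. Thus cell $j$ has length at most $10w$ and lies within $5w$ of $g_j$. Cells whose indices differ by at least $30$ are therefore more than $5w$ apart. By Lemma~\ref{lem:pack} and greedy selection, the non-contractible cells are covered by $h$ intervals of $30$ indices. Hence there are $m\ge n/(2h+2)$ consecutive contractible cells. Renumber them $0,\dots,m-1$.

Lift these cells one after another to the universal cover. Each lifts to a closed curve. The lifted chains have the same step lengths, and the lifts of $a_j$ and $g_j$ lie within $w$ of one lift of $z_j$. We keep the same names for the lifts. Put
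\[
u_j=\sin^2\frac{\pi j}{2m}.
\]
On the geodesic $a_jg_j$, let $x_j$ be at fraction $u_j$ from $a_j$, and let $y_j$ be at fraction $u_j$ from $g_j$. By convexity, both are within $w$ of $z_j$.

To bound one step, pass to the comparison quadrilateral of $a_j,g_j,g_{j+1},a_{j+1}$. Write $e=g_j-a_j$, $e'=g_{j+1}-a_{j+1}$, $u=u_j$, $u'=u_{j+1}$ and $f=u'e'-ue$. The increments satisfy $\Delta x=\Delta a+f$, $\Delta y=\Delta g-f$ and $\Delta g-\Delta a=e'-e$. Hence
\begin{align*}
&|\Delta x|^2+|\Delta y|^2-|\Delta a|^2-|\Delta g|^2\\
&\quad=-2\langle u'e'-ue,\ (1-u')e'-(1-u)e\rangle\\
&\quad=2\big(u'(1-u)+u(1-u')\big)\langle e,e'\rangle-2u(1-u)|e|^2-2u'(1-u')|e'|^2\\
&\quad\le2|e||e'|\Big(\sqrt{u'(1-u)}-\sqrt{u(1-u')}\Big)^2\\
&\quad=2|e||e'|\sin^2\frac{\pi}{2m}\ \le\ \frac{2\pi^2w^2}{m^2}.
\end{align*}
The first inequality combines Cauchy--Schwarz with the AM--GM inequality, and the second uses $|e|,|e'|\le2w$.

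Now project to $F$, which increases no distance. Let $(x,y)$ agree with $(a,g)$ before these cells and with $(g,a)$ after them. Summing over the $m$ steps,
\[
\cost(x)+\cost(y)\le\cost(a)+\cost(g)+\frac{\pi^2w}{m}\le\cost(a)+nw+\frac{20(h+1)w}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{lemma}\label{lem:run}
If $r$ consecutive phases make planned moves with the same $H$ and $w$, these moves have total length at most $rH+(r-1)\sigma+12w$.
\end{lemma}

\begin{proof}
Number the phases $0,\dots,r-1$, and let $s$ be the clock at the start of the first. Take a $w$-witness $g$ at the start of the last. Put $z_j=\Qt(s+jw)$ and $g_j=g(s+jw)$ for $0\le j\le(r+1)n$. Let $p_k$ be the position at the start of phase $k$. Let $\Psi_k$ be the least cost of a chain from $p_k$ to $g_{(k+1)n}$ on the indices $kn,\dots,(k+1)n$. Joining $g$ in the first step shows that $\Psi_0\le H+4w$.

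Let $A_k$ and $A'_k$ be the costs of the two halves of the plan in phase $k$. No shortcut was taken, so $d(g_{kn},g_{(k+2)n})>2H-15w$. By the triangle inequality, $d(g_i,g_j)>(j-i-15)w$ whenever $kn\le i<j\le(k+2)n$.

For $k<r-1$, apply Lemma~\ref{lem:cross} to the second half of the plan. It gives a chain $x$ from $p_{k+1}$ to $g_{(k+2)n}$ and a chain $y$ from $g_{(k+1)n}$ to the end of the plan. We have
\[
\cost(x)+\cost(y)\le A'_k+H+\sigma,\qquad
\Psi_{k+1}\le\cost(x),\qquad
A_k+A'_k\le\Psi_k+\cost(y),
\]
the last because the plan is cheapest. Adding these,
\[
A_k+\Psi_{k+1}\le\Psi_k+H+\sigma.
\]

In the last phase, the first half of the plan is a cheapest chain between its endpoints. Move the final point of the chain defining $\Psi_{r-1}$ to the end of this half. This lengthens one step by at most $2w$, to at most $5w$, so $A_{r-1}\le\Psi_{r-1}+8w$. Summing gives $\sum_kA_k\le rH+(r-1)\sigma+12w$, and length is at most cost.
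\end{proof}

\begin{theorem}\label{thm:upper}
In every environment with at most $h\ge0$ obstacles, and for every $\lambda\ge1$, \look{} ensures
\[
D(t)\le D_0+O\big(\min\{t,D_0/\lambda\}+\rho t\big)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
We always have $D(t)\le D_0+2t$. This settles the case $\lambda<1000$, where $\rho\ge10^{-6}$. For $\eps=1/\lambda\le10^{-3}$, it leaves us to prove $D(t)\le D_0+O(\eps D_0+\rho t)$.

\emph{Distance is controlled by lag.} We have $|2H_0-D_0|\le\eps D_0$. During the initial move, $D(t)\le(2H_0-t)+\eps D_0+t$, which is at most $(1+2\eps)D_0$ and at most $5H_0$.

Suppose inductively that $D\le5H$ up to the start $\tau$ of a phase. Then $Q$ is a $5\eps H$-witness, so
\begin{equation}\label{eq:w}
w\le10\eps H.
\end{equation}
Let the phase end at time $\tau'$ with clock $s'\le\tau$ and lag $\ell=\tau'-s'$. At any time $t$ in the phase, the route through $P(\tau')$, $\Qt(s')$ and $Q(s')$ gives
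\begin{equation}\label{eq:D}
D(t)\le(\tau'-t)+w+5\eps H+(t-s')\le\ell+15\eps H.
\end{equation}
A shortcut has length at most $2H-12w$, so it lowers the lag by at least $12w$. One planned move raises the lag by at most $12w$, by Lemma~\ref{lem:run}. Thus $\ell\le4H+12w$ and $D(t)\le5H$, which continues the induction.

\emph{The lag grows slowly.} Call a maximal sequence of phases with the same $H$ and $w$ an \emph{epoch}. Suppose an epoch starts with lag $\ell_0\ge2H$. At the end of any of its phases, the lag is at most $\ell_0+12w+r\sigma$, where $r$ counts the planned moves of the epoch so far. To see this, start from the end of the last wait, when the lag was $2H\le\ell_0$, or from the start of the epoch if there was no wait. Apply Lemma~\ref{lem:run} to each subsequent run of planned moves. Every run but the last is followed by a shortcut, which cancels its term $12w$.

We now sum over epochs, with $H$ denoting the current horizon. Each new epoch at least doubles $w$ or the horizon. By \eqref{eq:w}, the values of $w$ are dominated by two geometric series and total at most $40\eps H$. Each planned move advances the clock by its horizon. Since $1/n\le10\eps$, the ratio of its $\sigma$ to this advance is at most
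\[
\beta=\min\{90\eps,\ 54000(h+1)\eps^2\}=O(\rho).
\]
As $s'\le t$, the terms $\sigma$ total at most $\beta t$. Therefore all lags at phase boundaries so far, including $\ell$, are at most
\[
U=2H_0+480\eps H+\beta t.
\]
In particular $2H\le U$, so $U\le(2H_0+\beta t)/(1-240\eps)$. By \eqref{eq:D},
\[
D(t)\le\frac{1+8\eps}{1-240\eps}\big((1+\eps)D_0+\beta t\big).\qedhere
\]
\end{proof}

\section{Target's Strategy and the Lower Bound}\label{sec:lower}

As in~\cite{KS}, the target offers two routes with identical reports. The tracker responds to both in the same way, so the adversary may choose the route after computing the response. The bounds below hold even if the tracker knows $\lambda$, $D_0$ and $T$.

We use the following result of Klein and Suri~\cite[Lemmas 2 and 4]{KS}. In the empty plane, a target at distance $D$ can play a phase of duration $2D$ that ends at distance at least $(1+c/\lambda^2)D$, where $c>0$ is absolute. For $\lambda\ge2$ this also holds against a tracker of speed $1+c/\lambda^2$.

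At equal speeds, if $T\ge4D_0$, the last phase completed by time $T$ ends at a time $t\ge T/10$, because $T<t+2(D_0+2t)$. Hence
\begin{equation}\label{eq:open}
\text{in the empty plane, a loss of $\Omega(T/\lambda^2)$ can be forced by any time $T\ge4D_0$.}
\end{equation}

We first account for the one-time loss. It does not conflict with the $O(t/\lambda)$ bound of~\cite{KS}, whose proof concerns the ends of phases.

\begin{lemma}\label{lem:one}
One square obstacle suffices to force a loss of $\min\{T,D_0/(8\lambda)\}$ by time $T$.
\end{lemma}

\begin{proof}
Let $b=D_0/(4\lambda)$, define $a$ by $2a-b=D_0$, and take the obstacle $[0,a]^2$. The tracker starts at the origin. The target starts at $(a,a-b)$ or $(a-b,a)$, walks towards $(a,a)$, and reports $(a,a)$. Up to time $t=\min\{T,b/2\}$ this is legal, since $D\ge D_0-b\ge\lambda b$.

At time $t$, some coordinate of the tracker is nonpositive. By symmetry assume it is the abscissa, and choose the target now at $(a,a-b+t)$. A path to it below the square has length at least $D_0+t$. A path above the square has length at least $(a-t)+a+(b-t)\ge D_0+t$.
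\end{proof}

\subsection{Gadget Construction and its Properties}

With few obstacles, the target must use the same ones many times. Our gadget is a figure-eight track. It has parameters $S,w>0$ and an integer $m\ge16$, with $8mw\le S$. It contains two square \emph{blocks}
\[
[0,S]\times[2w,2w+S]\qquad\text{and}\qquad[0,S]\times[-2w-S,-2w].
\]
The \emph{corridor} between them has \emph{entrance} $E=\{0\}\times[-2w,2w]$. In it stand $m$ \emph{pickets}, axis-parallel squares of side $2w$ centered at
\[
(S/2+ib,\,0),\qquad 0\le i<m,\qquad b=S/(2m)\ge4w.
\]
Put $\gamma=mw^2/S$. The tracker must pass the first picket before it learns which block the target will circle. A wrong guess will cost it $\gamma$.

\begin{lemma}\label{lem:gadget}
Let $7\lambda w\le\mu<R\le S/10$. Suppose the target is at an endpoint of $E$ and the tracker has abscissa at most $-\mu$. Within time $5S\lceil(R-\mu)/\gamma\rceil$, the target can be at a corner of a block with $\|Q-P\|_\infty\ge R$. Its reports have error at most $6w$, and are inexact only when $D\ge6\lambda w$. Other obstacles may be present outside the gadget's bounding rectangle.
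\end{lemma}

\begin{proof}
The target runs laps, and stops as soon as it is at a corner of a block with $\|Q-P\|_\infty\ge R$. Consider a lap that starts at time $t_0$ under the following condition, which holds initially.
\begin{quote}
\textbf{Lead Invariant.} The target is at an endpoint of $E$. The tracker has nonpositive abscissa and Euclidean distance at least $\mu$ from $E$.
\end{quote}
We show that, unless the target stops, the lap restores the invariant with $\mu+\gamma$ in place of $\mu$, and ends with $\|Q-P\|_\infty\ge\mu+\gamma$. Each lap will take less than $5S$, so this proves the lemma.

\emph{The routes.} Let $\delta=16w^2/S\le\min\{w,\gamma\}$. For $\xi=\pm1$, route $\xi$ goes straight to $(S/2,2w\xi)$ at constant speed in time $S/2+\delta$. This is possible because $\sqrt{S^2/4+16w^2}\le S/2+\delta$. The segment avoids the pickets, since it has $\xi y\ge w$ for $x\ge3S/8$. The route continues at unit speed to $(S,2w\xi)$, arriving at time $t_1=t_0+S+\delta$, and then follows the other three sides of that block back to $E$. Until $t_1$, both routes report the position on route $+1$. Later reports are exact.

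\emph{The reports are legal.} Until $t_1$ the two routes have equal abscissae. They are within $6w$ of each other, allowing for a detour around one picket. A path from $P(t_0)$ to a point of abscissa $x>0$ last meets the vertical axis either in $E$ or at $|y|\ge S+2w$. Points of the second kind are more than $S-R\ge\mu$ from $P(t_0)$, since the target did not stop at $t_0$. Hence
\begin{equation}\label{eq:entry}
\text{every path from $P(t_0)$ to abscissa $x>0$ has length at least $\mu+x$.}
\end{equation}
The target's abscissa is at least $t-t_0-\delta$, so $D(t)\ge\mu-\delta\ge6\lambda w$ on $[t_0,t_1]$.

\emph{The choice of route.} The tracker's motion until $t_1$ does not depend on $\xi$. If either route allows the target to stop at $t_1$, choose it. Otherwise, using \eqref{eq:entry}, $P(t_1)$ lies in the corridor with abscissa between $S-R$ and $S$. So the tracker has crossed the line $x=S/2$, first at some point $p_0$ with $|y|\ge w$. By symmetry assume $y\ge w$, and choose $\xi=-1$.

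\emph{The cost of changing sides.} The target now descends the right side of the lower block until time $t_2=t_1+S$. If it does not stop then, the tracker has descended to $y<-2w-S+R$. Let $p_m$ be the tracker's last position on the line $y=-2w$ during $[t_1,t_2]$. The block forces $p_m$ to have $x\le0$ or $x\ge S$. The first option would require travel of $2(S-R)>S$ during $[t_1,t_2]$, so $x\ge S$.

Between $p_0$ and $p_m$ the tracker passes, in order, points $p_i$ with $x=S/2+ib$ and $|y|\ge w$, for $0<i<m$. Consecutive points among $p_0,\dots,p_m$ differ by at least $b$ in abscissa. One consecutive pair also differs by at least $2w$ in ordinate. Since
\[
\sqrt{b^2+4w^2}\ge b+w^2/b=b+2\gamma,
\]
\eqref{eq:entry} shows that the tracker is at $p_m$ no earlier than
\[
t_0+\mu+S+2\gamma\ \ge\ t_1+\mu+\gamma.
\]
So at $t_2$ it is to the right of the block and at least $\mu+\gamma$ above the target.

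\emph{The lead is kept.} While the target runs along the bottom side, consider the tracker's last position on the line $x=S$. As before, it cannot lie above the block, because $2(S-R)>S$. So it has $y\le-2w-S$, and is reached no earlier than $t_2+\mu+\gamma$. At time $t_2+S$ the tracker is therefore below the block and at least $\mu+\gamma$ to the right of the target. The same argument on the left side shows that the lap ends with the tracker at $x\le0$ and $y\le-2w-(\mu+\gamma)$, as required.
\end{proof}

\subsection{Combining Scales and the Proof of the Lower Bound}

One gadget serves while the distance changes by a constant factor. For longer games we nest gadgets of increasing size, giving most of the pickets to the largest. Assume $N>N_0$, a sufficiently large absolute constant. Given $L>0$, put $k=\lceil\log_{1000}N\rceil$ and
\[
R_j=1000^{j-k}L,\qquad S_j=10R_j,\qquad
w_j=\frac{R_{j-1}}{14\lambda},\qquad
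m_j=\Big\lfloor\frac{2^{j-k}N}{100}\Big\rfloor .
\]
Then $R_0\le L/N$. For $1\le j\le k$ we have $16\le m_j\le\lambda$ and $8m_jw_j\le S_j$.

To form \emph{level} $j$, take the gadget with parameters $S_j,w_j,m_j$ and shift it right by $2S_j$. Add its three rotations by right angles about the origin. Then translate all four gadgets by $(4S_{j-1},4S_{j-1})$. Levels $1,\dots,k$ form a \emph{cluster} centered at the origin. Let $B_j=[-3.5S_j,3.5S_j]^2$. The coordinates give the following properties.
\begin{enumerate}
\item[(a)] Levels $1,\dots,j$ lie in $B_j$. The box $B_{j-1}$ lies inside the square of side $4S_j$ that the four gadgets of level $j$ surround.
\item[(b)] A line supporting a side of a block of level $j$ misses $B_{j-1}$, because of the translation. It also misses the interiors of all obstacles of level $j$.
\item[(c)] Every obstacle point satisfies $\min\{|x|,|y|\}<0.6\max\{|x|,|y|\}$. So rays from the center within $3^\circ$ of a diagonal direction miss the cluster's obstacles.
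\end{enumerate}

\begin{lemma}\label{lem:cluster}
A target at the center of a cluster with $\|Q-P\|_\infty\ge R_0$ can force $D\ge L$ within time $O(L/\rho)$.
\end{lemma}

\begin{proof}
Call a position \emph{$j$-ready} if $Q\in B_j$, $\|Q-P\|_\infty\ge R_j$, and the two axis-parallel lines through $Q$ miss the interiors of the obstacles of levels up to $j$. The initial position is $0$-ready.

In a $(j-1)$-ready position the target leads by at least $R_{j-1}$ in one of the four axis directions. Reporting exactly, it runs in that direction to the boundary of $B_{j-1}$. It then runs straight to an endpoint of the entrance of the level $j$ gadget on that side. This route is free by readiness and (a), and takes time at most $3S_j$. Its second segment advances at least $S_j$ and moves sideways at most $8S_{j-1}$. The lead therefore drops by at most
\[
(8S_{j-1})^2/(2S_j)<R_{j-1}/2 .
\]

Now apply Lemma~\ref{lem:gadget} with $\mu=R_{j-1}/2=7\lambda w_j$ and $R=R_j$. By (a) and (b), the result is a $j$-ready position. Here $\gamma=\Theta(m_jR_j/\lambda^2)$, so level $j$ takes time $O(R_j\lambda^2/m_j)$. The total is
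\[
O\Big(\frac{L\lambda^2}{N}\sum_{j\le k}500^{j-k}\Big)=O(L/\rho),
\]
and a $k$-ready position has $D\ge L$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $h\ge1$, $\lambda\ge1$ and $D_0,T>0$, there is an environment of at most $h$ disjoint axis-parallel squares in which every deterministic tracker can be forced to lose
\[
\Omega\big(\min\{T,D_0/\lambda\}+\rho T\big)
\]
by time $T$, starting from distance $D_0$.
\end{theorem}

\begin{proof}
It suffices to force each term separately. Lemma~\ref{lem:one} gives the first. Since $\rho\le1/\lambda$, it also gives the second when $T\le100D_0$. If $T>100D_0$ and $N\le N_0$, the second term follows from \eqref{eq:open}. So assume $T>100D_0$ and $N>N_0$. Let $C$ be an absolute constant, fixed below.

\emph{Case 1: $\rho T\le CD_0$.} Use one gadget with $S=20D_0$, $w=D_0/(7\lambda)$ and $m=\lfloor N\rfloor-3$. It has at most $h$ obstacles, and $\gamma=\Theta(\rho D_0)$. Start the target at $(0,2w)$ and the tracker at $(-D_0,2w)$. Apply Lemma~\ref{lem:gadget} with
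\[
\mu=D_0,\qquad R=D_0+\min\{D_0,\ \gamma\lfloor T/(5S)\rfloor\}.
\]
The loss by time $T$ is at least $R-D_0=\Omega(\rho T)$.

\emph{Case 2: $\rho T>CD_0$.} Let $L=c_1\rho T$ for a small absolute constant $c_1$, and let $T'=T/100$. We fix $C=\max\{400,2/c_1\}$, so that $T'\ge4D_0$ and $L\ge2D_0$. Start the target at the origin, and center four clusters at $(\pm20T',\pm20T')$. Each has half-width at most $35L\le T'$. The number of obstacles is
\[
16\sum_{j=1}^k(m_j+2)\le16(N/50+2k)\le N-1\le h.
\]

Until time $T'$ both players stay in the empty disk of radius $2T'$ about the origin. Since $R_0\le c_1T/\lambda^2$, \eqref{eq:open} lets the target reach $D\ge3R_0$ by then, if $c_1$ is small.

At that moment the directions from the target to the four centers are within $3^\circ$ of the four diagonal directions. One of them makes an angle of at most $48^\circ$ with $Q-P$. The target runs straight to that center, reporting exactly. The route is free by (c) and takes time at most $30T'$. The target's lead in the running direction starts above $2R_0$ and cannot decrease, so it arrives with $\|Q-P\|_\infty\ge R_0$.

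By Lemma~\ref{lem:cluster}, it reaches $D\ge L$ in further time $O(c_1T)$, which is at most $T/2$ for small $c_1$. The loss by time $T$ is at least $L/2=\Omega(\rho T)$.
\end{proof}

\section{Trackability with a Faster Tracker}\label{sec:speed}

The rate $\rho$ also measures the extra speed that compensates for the noise. Here there is no time limit, and the lower bound uses one fixed environment for given $h$, $\lambda$ and $D_0$.

\begin{theorem}\label{thm:speed}
There are absolute constants $c_2,C_2>0$ such that the following hold for all $\lambda\ge1000$, $h\ge0$ and $D_0>0$. A tracker of speed $1+C_2\rho$ can keep $D(t)\le2D_0$ forever in every environment with at most $h$ obstacles. There is an environment with at most $h$ square obstacles in which no deterministic tracker of speed $1+c_2\rho$ can guarantee this.
\end{theorem}

\begin{proof}
For the upper bound, run \look{} with the moves of Steps~2 and~3 made at speed $1+\beta$. By Lemma~\ref{lem:run}, a run of $r$ planned moves takes time at most $rH+12w$. So the term $\beta t$ disappears from $U$. A move has length at most $2H$, so its remaining length exceeds its remaining time by at most $2\beta H\le180\eps H$. Thus \eqref{eq:D} becomes $D(t)\le\ell+195\eps H$, which is still at most $5H$. The proof of Theorem~\ref{thm:upper} now gives
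\[
D(t)\le\frac{(1+98\eps)(1+\eps)}{1-240\eps}\,D_0<2D_0.
\]

For the lower bound with $N\le N_0$, use the result of Klein and Suri for a faster tracker quoted in Section~\ref{sec:lower}. Otherwise take one gadget with $S=30D_0$, $w=D_0/(14\lambda)$ and $m=\lfloor N\rfloor-3$, and start the players as in Case~1 above. Let $P$ be a tracker of speed $1+\eta$. We may assume its strategy is defined on all report histories. Then $P'(t)=P(t/(1+\eta))$ is a unit-speed tracker with $d(P(t),P'(t))\le\eta t$.

Apply Lemma~\ref{lem:gadget} to $P'$, with precision $2\lambda$, $\mu=D_0$ and $R=3D_0$. It forces $d(P',Q)\ge3D_0$ within time $T=O(D_0/\rho)$. Take $\eta=c_2\rho$ with $c_2$ so small that $\eta T\le D_0/3$. Whenever a report is inexact, its error is at most $6w$ and
\[
d(P,Q)\ge12\lambda w-D_0/3\ge6\lambda w.
\]
So the reports are legal against $P$, whose distance from the target reaches $3D_0-D_0/3>2D_0$.
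\end{proof}

\section{Extension to Three Dimensions}\label{sec:dim}

The lower bound extends to three dimensions, and there it needs no holes at all. For any $\lambda$, $D_0$ and $T$, there is a polyhedral free space homeomorphic to a ball in which the target forces a loss of $\Omega(T/\lambda)$.

Take $F$ from Theorem~\ref{thm:lower} with $h=\lceil\lambda\rceil$. Let $A$ be a square whose interior contains the obstacles and all positions and reports possible by time $T$. Put $M=D_0+2T$, and let the free space be
\[
\big((F\cap A)\times[0,M]\big)\ \cup\ \big(A\times[M,M+1]\big).
\]
This is a room whose pillars stop short of the ceiling, so it is homeomorphic to a ball. Both players start on the floor. Until time $T$, the tracker's vertical projection is a tracker in $F$, and the target plays against that projection on the floor. A path between the players either projects into $F$ or has length at least $M$. Hence their distance is at least the planar distance. The reports therefore remain legal, and the planar loss is forced.

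\section{Conclusion}\label{sec:end}

The two rates found by Klein and Suri are the extremes of the single rate $\min\{h+1,\lambda\}/\lambda^2$. Both of our bounds come from the cost of changing lanes. At distance $D$ the tracker is unsure of the target's lane by about $D/\lambda$. With $h\le\lambda$ obstacles it can count on a clear stretch of length about $D/(h+1)$ in which to correct a wrong guess, and on no more. The correction costs about $(h+1)D/\lambda^2$, and can be forced once in every $\Theta(D)$ units of time.

We have not optimized the constants, and we make no claim about the time needed to compute the tracker's moves. An efficient implementation, and the optimal loss in a given environment, remain open.

\end{document}
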